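# Proper Losses with a Fixed Sample Budget Cannot Control Decision Regret Independently of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Decision-Focused Learning (*DFL*) trains a model by comparing $M$ independent model samples with one observed outcome. Such a loss should be *proper*, meaning that the true distribution always minimizes its risk, and its excess risk should control decision regret. We prove that these requirements conflict in high dimension, even for statistically easy problems. First, we construct a smooth, strongly convex stochastic program on the $d$-dimensional unit ball. For every fixed $M$, every proper $M$-sample loss with risks in $[0,1]$ permits constant regret on this problem at excess risk $e^{-\Omega(d)}$, under any decision rule. The exponential order is tight for fixed $M\ge2$. A regret bound with a polynomial constant requires $M=\Omega(\sqrt{\log d/\log\log d})$, and in Hilbert space no finite budget gives uniform regret control. Second, for some linear optimization problems over $m$ binary variables, a proper loss needs $\Omega(\sqrt{\log m/\log\log m})$ samples before its excess risk can approximate regret to a small constant. In both settings a dimension-free budget suffices if properness is only required approximately. The proofs rest on an analytic continuation inequality that every proper sample-based loss must obey.

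## 1 Introduction

Decision-Focused Learning trains a predictor for the quality of the decisions it induces (Donti et al., 2017). When costs are nonlinear in the uncertain outcome, recent methods predict a distribution and optimize against samples from it (Wang et al., 2026; Zhao et al., 2026). One would like the decision-alignment loss of such a method to meet three requirements. It should be computable from a fixed number of model samples. It should be proper, so that it never pulls a correct model away from the truth. Finally, its excess risk should bound regret with a moderate constant.

Cost-Weighted Cross-Entropy (*CWCE*; Anonymous, 2026), our starting point, illustrates the difficulty. With exact expectations it is proper and satisfies a regret bound, but the constant involves a sum over all decisions. Moreover, the Monte Carlo version used in training is not proper. Take two decisions with costs $1+y$ and $2-y$, and let $y$ be uniform on $\{0,1\}$. By strict concavity of the logarithm, the point mass at $1/2$ has smaller sampled CWCE risk than the truth, for every sample budget.

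Both defects look repairable. Fair ensemble scores remove Monte Carlo bias exactly (Ferro, 2014), and Frongillo et al. (2023) show that a proper divergence on a finite outcome space can be implemented with $M$ model samples exactly when it is a polynomial of degree at most $M$ in the model. That characterization excludes particular formulas, such as cross-entropy, but does not say whether some other polynomial controls regret well. Raeth & Ludwig (2026) add a sampled decision cost to a fair energy score and show that the sum is approximately proper. For convex problems there is also no statistical obstacle, since a dimension-free number of samples yields a near-optimal decision (Shalev-Shwartz et al., 2009).

In this paper we show that no repair meets all three requirements. Exponentially weak comparison inequalities are known for particular structured surrogates (Osokin et al., 2017). Our lower bound holds for every normalized proper loss with a fixed sample budget, with no restriction on its form or computational cost. To our knowledge, it is the first such bound for stochastic convex optimization.

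Our contributions are the following. *(i)* We prove a continuation inequality for the kernels of proper sample-based losses. *(ii)* We deduce that, for each fixed $M\ge2$, the best worst-case constant for well-conditioned convex problems is $e^{\Theta(d)}$ at a fixed small regret level. Any two of the three requirements can be met together. *(iii)* We show that, for linear combinatorial optimization, no proper loss with a dimension-free sample budget has an excess risk that uniformly approximates regret.

## 2 Sample-Based Decision-Focused Learning

We first define the losses under study and then identify the convex polynomial attached to each of them.

**Stochastic decision problem.** A problem consists of an outcome set $\mathcal Y$, a decision set $\mathcal Z$ and a cost $f(y,z)$. The set $\mathcal Y$ is finite unless stated otherwise. For a distribution $q$ on $\mathcal Y$, let
$$\mathcal E_q(z)=\mathbb E_{y\sim q}f(y,z),\qquad \mathrm{Regret}_q(z)=\mathcal E_q(z)-\min_{z'\in\mathcal Z}\mathcal E_q(z').$$
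For a random decision, both quantities are averaged. A *decision rule* assigns a possibly random decision $z(p)$ to each model $p$. We omit the context, because a lower bound for one context also applies to conditional models.

A problem is *regular in dimension $d$* if $\mathcal Z$ is the Euclidean unit ball of $\mathbb R^d$ and each $f(y,\cdot)$ is infinitely differentiable, with
$$|f|\le4,\qquad \|\nabla f\|\le5,\qquad I\preceq\nabla^2f\preceq3I\quad\text{on }\mathcal Z.$$

**Sample-based losses.** An *$M$-sample loss* is any real function $\ell(\hat y_1,\dots,\hat y_M;y)$. A randomized loss is identified with its mean. Its risk and excess risk are
$$\mathcal L(p,q)=\mathbb E_{\hat y\sim p^{M},\,y\sim q}\,\ell(\hat y;y),\qquad \mathrm{Excess}_q(p)=\mathcal L(p,q)-\mathcal L(q,q).$$
The loss is *proper* if $\mathrm{Excess}_q(p)\ge0$ for all $p,q$. It is *normalized* if $0\le\mathcal L(p,q)\le1$ for all $p,q$. Some normalization is necessary, since rescaling a loss rescales its excess risk.

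**From proper losses to convex polynomials.** If $\ell$ is proper, then $V(q):=-\mathcal L(q,q)=\max_p[-\mathcal L(p,q)]$ is a maximum of affine functions and hence convex (Savage, 1971). With $n=M+1$, symmetrizing $-\ell$ gives a symmetric kernel $\Phi$ with
$$V(q)=\mathbb E_{y_1,\dots,y_n\sim q}\,\Phi(y_1,\dots,y_n).\tag{1}$$
If $p=(q_++q_-)/2$, linearity of $\mathcal L(p,\cdot)$ gives
$$\mathrm{Excess}_{q_+}(p)+\mathrm{Excess}_{q_-}(p)=V(q_+)+V(q_-)-2V(p).\tag{2}$$

## 3 A Continuation Inequality for Proper Losses

Convexity restricts how the kernel in Eq. (1) can couple any two samples. We show that this restriction propagates to a global one.

**Factorization of pair sections.** The factorization norm $\gamma_2(K)$ of a real matrix is the least value of $\max_y\|\phi(y)\|\cdot\max_{y'}\|\phi'(y')\|$ over Euclidean factorizations $K(y,y')=\langle\phi(y),\phi'(y')\rangle$. It is a norm, and it dominates every entry (see Linial & Shraibman, 2009).

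**Lemma 3.1** (Convexity Bounds Every Pair Section). *Let $n\ge2$ and let $V$ have the form (1), with $\Phi$ symmetric. If $V$ is convex and $|V|\le1$, then $\gamma_2\big(\Phi(\cdot,\cdot,w)\big)\le36^n$ for every $w\in\mathcal Y^{n-2}$.*

**Two noisy vectors.** Fix $\kappa=1/40$. For $u\in[-1,1]^D$, let $\mu_u$ be the product distribution on $\{\pm1\}^D$ with mean $u$. Let $\Pi_0$ be the uniform law of $(u,v)\in[-1,1]^{2D}$. For $c\in\{\pm1\}^D$, define $\Pi_c$ by
$$\frac{d\Pi_c}{d\Pi_0}(u,v)=\prod_{k=1}^D(1+\kappa c_ku_kv_k).$$
Given $(u,v)$, draw $a_1,\dots,a_r\sim\mu_u$ and $b_1,\dots,b_{r'}\sim\mu_v$ independently. Write $\nu_0$ and $\nu_c$ for the laws of these samples under $\Pi_0$ and $\Pi_c$.

Call a real function $g$ of the samples *$\Gamma$-factorable* if $|g|\le\Gamma$ and every section in a pair $(a_i,b_j)$, with all other samples fixed, has $\gamma_2$ norm at most $\Gamma$.

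**Theorem 3.2** (Continuation Inequality). *For every $\eta\in(0,1]$ there is a constant $C_\eta\ge1$ with the following property. Let $n\ge2$, $r+r'\le n$, $\Gamma\ge1$ and $\theta=n^{-C_\eta n^2}$. For every $D$, every $c$ and every $\Gamma$-factorable $g$,*
$$|\mathbb E_{\nu_c}g|\le\Gamma\,\big(e^{\eta D}\,\mathbb E_{\nu_0}g^2\big)^{\theta}.$$

Unrestricted statistics violate this inequality. A threshold test on $\sum_kc_ka_{1k}b_{1k}$ can accept with exponentially small probability under $\nu_0$ and with probability near one under $\nu_c$. A factorable statistic cannot, because its mean depends analytically on the correlation, with bounds independent of $D$.

The proof in Appendix A.2 combines three known tools: the fingerprinting identity from differential privacy (Bun et al., 2017), tensorization of maximal correlation (Witsenhausen, 1975), and an analytic disc of the kind used for the edge-of-the-wedge theorem (Rudin, 1971). Related rigidity phenomena are Schoenberg's (1942) analyticity of positive definite kernels on Hilbert spheres and the failure of polynomial approximation in Hilbert space (Nemirovskii & Semenov, 1973).

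## 4 Theoretical Analysis

We now apply Theorem 3.2 to convex and to combinatorial decision problems. All proofs are in Appendix B.

### 4.1 A Fixed Sample Budget Forces an Exponential Constant

**Theorem 4.1** (Constant Regret at Exponentially Small Excess Risk). *There are absolute constants $\varepsilon_0,C,d_0>0$ such that, for every $d\ge d_0$, some regular problem in dimension $d$ with $|\mathcal Y|\le2^d$ has the following property. For every $M\ge1$ and every normalized proper $M$-sample loss, there are distributions $q_+,q_-$ with average $p$ such that*
$$\mathrm{Excess}_{q_\pm}(p)\le\omega(M,d):=\exp\!\big(CM-d\,(2M)^{-CM^2}\big),$$
*while $\mathrm{Regret}_{q_+}(z)+\mathrm{Regret}_{q_-}(z)\ge2\varepsilon_0$ for every $z\in\mathcal Z$.*

Whatever decision is taken from $p$, its regret is therefore at least $\varepsilon_0$ under one of the two truths.

In the construction, two kinds of outcomes are noisy copies of $u$ and $v$. The coordinatewise product $u\circ v$ points to one of exponentially many codewords. A third kind of outcome carries one bit for each codeword, and a good decision bets on the bit of the indicated codeword. For most codewords, a bounded kernel depends exponentially weakly on that bit under $\nu_0$. By Theorem 3.2, the dependence stays exponentially weak when $u\circ v$ points to the codeword.

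**Corollary 4.2** (The Budget Must Grow with the Dimension).

*(a) There is an absolute $c_0>0$ such that the following holds on the problem of Theorem 4.1 for all large $d$. If a normalized proper $M$-sample loss and a decision rule guarantee regret below $\varepsilon_0$ whenever the excess risk is at most $e^{-d^{1/3}}$, then $M\ge c_0\sqrt{\log d/\log\log d}$.*

*(b) There is a problem on the unit ball of $\ell_2$, with countably many outcomes and the same regularity bounds, on which every normalized proper loss with finite $M$ and every decision rule satisfy*
$$\inf\{\mathrm{Excess}_q(p):\ \mathrm{Regret}_q(z(p))\ge\varepsilon_0\}=0.$$

Part (a) applies in particular to any bound of the form $\mathrm{Regret}\le\mathrm{poly}(d)\sqrt{\mathrm{Excess}}$.

### 4.2 Any Two Requirements Can Be Met

The following standard constructions show that Theorem 4.1 needs both finite sampling and exact properness. Let $z_p$ minimize $\mathcal E_p$, and let $\hat z_p$ minimize the average cost of $M$ samples from $p$.

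**Proposition 4.3** (Dropping One Requirement). *Consider any regular problem in dimension $d$.*

*(a) The loss $f(y,z_p)$, which uses exact expectations, is proper, and its excess risk equals $\mathrm{Regret}_q(z_p)$.*

*(b) The $M$-sample loss $f(y,\hat z_p)$ satisfies $\mathrm{Excess}_q(p)\ge\mathrm{Regret}_q(\hat z_p)-50/M$.*

*(c) For each $\varepsilon>0$, some normalized proper two-sample loss satisfies $\mathrm{Excess}_q(p)\ge2^{-11}\varepsilon^2(1+80/\varepsilon)^{-d}$ whenever $\mathrm{Regret}_q(z_p)\ge\varepsilon$.*

By (c), the exponential order in Theorem 4.1 is tight for each fixed $M\ge2$. One might hope to remove the small bias in (b) by adding a heavily weighted proper score. This works only if the decision term has exponentially small weight.

**Corollary 4.4** (A Proper Score Does Not Remove the Bias). *On the problem of Theorem 4.1, let $M\ge100/\varepsilon_0$, let $\lambda\in[0,1]$, and let $\ell_0$ be any normalized proper $M$-sample loss. If $(1-\lambda)\ell_0+\lambda\,(f(y,\hat z_p)+4)/8$ is proper, then $\lambda\le16\,\omega(M,d)/\varepsilon_0$.*

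### 4.3 Excess Risk Cannot Track Regret for Linear Combinatorial Costs

For linear costs, a proper two-sample loss can estimate the squared error of the mean, which bounds regret. DFL seeks more: a loss that charges the model only for errors that harm the decision. The next result shows that this stronger goal also conflicts with properness. It needs no normalization.

**Theorem 4.5** (No Proper Approximation of Regret). *There is an absolute $c_1>0$ such that, for all large even $m$, there are sets $\mathcal Y\subset\{-1,0,1\}^m$ and $\mathcal Z\subset\{\pm1\}^m$ with the following properties. The set $\mathcal Z$ is defined by parity constraints, and the cost $f(y,z)=-2\langle y,z\rangle/m$ lies in $[-1,1]$. For every $M\le c_1\sqrt{\log m/\log\log m}$, every proper $M$-sample loss, every model $p$ and every possibly random decision $z$, some $q$ satisfies*
$$|\mathrm{Excess}_q(p)-\mathrm{Regret}_q(z)|>1/3000.$$
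*In contrast, the loss $f(y,\hat z_p)$ satisfies $|\mathrm{Excess}_q(p)-\mathrm{Regret}_q(\hat z_p)|\le\sqrt{2/M}$ for all $M,p,q$.*

## 5 Conclusion

A fixed Monte Carlo budget, exact properness and dimension-free regret control cannot be obtained together, even for smooth strongly convex costs. The obstruction comes from convexity of the loss's potential, since the decisions themselves are easy to estimate.

The results are asymptotic, and the constants are far from practical. They concern losses that use independent model samples and one observation per context, and that are proper over all distributions. They do not cover losses that read a density or a score, such as the diffusion objective, or losses with an unbounded random number of samples. We do not know the optimal growth rate of $M$ with the dimension.

## Appendix

Appendix A proves the continuation inequality, and Appendix B derives the results on regret. All $O(\cdot)$ terms hide absolute constants.

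## A Proofs Related to Section 3

### A.1 Proof of Lemma 3.1

For a symmetric function $\Psi$ on $\mathcal Y^k$ with values in a vector space, polarization gives
$$\Psi(w_1,\dots,w_k)=\frac1{k!}\sum_{\emptyset\ne I\subset[k]}(-1)^{k-|I|}\,|I|^k\,\mathbb E_{p_I^k}\Psi,\qquad p_I=\frac1{|I|}\sum_{i\in I}\delta_{w_i}.\tag{A.1}$$
The absolute values of the coefficients sum to at most $2^kk^k/k!\le6^k$. In particular, $|\Phi|\le6^n$.

Let $K_p(y,y')=\mathbb E_{w\sim p^{n-2}}\Phi(y,y',w)$. The second derivative of $V$ at $p$ along a zero-sum direction $x$ is $n(n-1)\,x^\top K_px$. It is nonnegative at interior $p$, and hence at all $p$ by continuity. For a fixed $o\in\mathcal Y$, the matrix
$$K_p(y,y')-K_p(y,o)-K_p(o,y')+K_p(o,o)$$
is therefore positive semidefinite. Its diagonal, and so its $\gamma_2$ norm, is at most $4\cdot6^n$. Each of the three correction terms has $\gamma_2$ norm at most $6^n$. Thus $\gamma_2(K_p)\le7\cdot6^n$.

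This settles $n=2$. For $n>2$, apply Eq. (A.1) to $w\mapsto\Phi(\cdot,\cdot,w)$ to obtain the bound $7\cdot6^n\cdot6^{n-2}\le36^n$. □

### A.2 Proof of Theorem 3.2

Multiplying every $b_j$ coordinatewise by $c$ preserves $\nu_0$ and factorability, so we may take $c=(1,\dots,1)$. Put $\delta=(e^{\eta D}\mathbb E_{\nu_0}g^2)^{1/2}$. The claim is trivial if $\delta\ge1$, so assume $\delta<1$. If $rr'=0$, then $\nu_c=\nu_0$ and Cauchy–Schwarz suffices. We therefore assume $K:=rr'\ge1$.

**Step 1: The correlation splits into pair perturbations.** The $D$ coordinates are independent and identically distributed under both laws. Consider one coordinate, so that $a_i,b_j,u,v$ are scalars for the moment, and let $\nu$ be its law under $\nu_0$. Laplace's rule of succession gives
$$\hat u:=\mathbb E[u\mid a]=\frac{\sum_ia_i}{r+2},\qquad \hat v:=\mathbb E[v\mid b]=\frac{\sum_jb_j}{r'+2}.$$
Under $\nu_c$ the coordinate has law $(1+\kappa\hat u\hat v)\nu$. Set $A_i=(a_i-\hat u)/2$ and $B_j=(b_j-\hat v)/2$. Then
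$$|A_i|\le1,\qquad\sum_iA_i=\hat u,\qquad\mathbb E_\nu[A_i\mid a_{-i}]=0,\tag{A.2}$$
and the same holds for $B_j$. The last identity holds because $a_i$ and $\hat u$ both have conditional mean $\mathbb E[u\mid a_{-i}]$.

For $t\in\mathbb C^{r\times r'}$, define
$$h_t=\sum_{i,j}t_{ij}A_iB_j,\qquad G(t)=\int g\;d\big((1+h_t)\nu\big)^{\otimes D},\qquad F(\sigma)=G(\sigma\mathbf 1),$$
where $\mathbf 1$ is the all-ones matrix. Both $G$ and $F$ are polynomials, and $F(\kappa)=\mathbb E_{\nu_c}g$. Since $\hat u\hat v$ has mean zero and modulus at most one, Cauchy–Schwarz gives
$$|F(\sigma)|\le(1+\sigma^2)^{D/2}(\mathbb E_{\nu_0}g^2)^{1/2}\le\delta\qquad\text{for real }|\sigma|\le\sqrt\eta.\tag{A.3}$$

**Step 2: One entry may be complex.** Let $E_{ij}$ be a matrix unit. We claim that
$$|G(t+\xi E_{ij})|\le\Gamma\quad\text{if $t$ is real, }\ \|h_t\|_\infty\le\tfrac1{10},\ \ \xi\in\mathbb C,\ \ |\xi|\le\tfrac14.\tag{A.4}$$

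In one coordinate, $\pi=(1+h_t)\nu$ is a probability measure. Write $w=(a_{-i},b_{-j})$. Under $\nu$ the vectors $a$ and $b$ are independent. By Eq. (A.2), adding $\xi A_iB_j\nu$ to $\pi$ therefore changes neither the marginal of $(w,a_i)$ nor that of $(w,b_j)$.

Given $w$, we obtain a complex measure on $(a_i,b_j)$ whose marginals $\alpha,\beta$ are probability measures. Its density with respect to $\alpha\otimes\beta$ is
$$R=\frac{H_0\,(1+h_t+\xi A_iB_j)}{H_1H_2},$$
where $H_0,H_1,H_2$ are the conditional $\nu$-means of $1+h_t$ given $w$, $(w,a_i)$ and $(w,b_j)$. All three lie in $[0.9,1.1]$, so
$$|R-1|\le\Big(\frac{1.21}{0.81}-1\Big)+\frac{1.1}{4\cdot0.81}<1.$$

The operator $L^2(\beta)\to L^2(\alpha)$ with kernel $R$ maps $1$ to $1$, and it maps mean-zero functions to mean-zero functions. On the latter it agrees with the operator with kernel $R-1$. It is therefore a contraction, and so is any tensor product of such operators.

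Now condition on all samples except $a_i,b_j\in\{\pm1\}^D$, and let $\mathcal T$ be the resulting $D$-fold tensor product. Factor the section of $g$ as $\sum_l\phi_l(a_i)\phi'_l(b_j)$, attaining its $\gamma_2$ norm. Its integral has modulus at most
$$\sum_l\|\phi_l\|_2\,\|\mathcal T\phi'_l\|_2\le\Big(\sum_l\|\phi_l\|_2^2\Big)^{1/2}\Big(\sum_l\|\phi'_l\|_2^2\Big)^{1/2}\le\Gamma.$$
The marginal of the conditioned samples is a probability measure. Averaging over it proves Eq. (A.4).

**Step 3: $F$ is bounded on a complex rectangle.** Define the $2\pi$-periodic tent function by $\Theta(x)=(1-K|x|/\pi)_+$ on $[-\pi,\pi]$. Let $\varphi$ be its Schwarz integral. Since $\Theta$ is Lipschitz, $\varphi$ is holomorphic in the unit disc and continuous on its closure, with $\varphi(0)=1/(2K)$ and
$$\operatorname{Re}\varphi(e^{\mathrm ix})=\Theta(x),\qquad\operatorname{Im}\varphi(e^{\mathrm ix})=\frac1{2\pi}\int_0^\pi[\Theta(x-s)-\Theta(x+s)]\cot(s/2)\,ds.$$

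If $|x|<2\pi/K$, the integrand is $O(K)$ and vanishes for $s>3\pi/K$. If $2\pi/K\le|x|\le\pi$, the tent has mass $\pi/K$ and lies at distance at least $|x|/2$ from $x$. In both cases $|\varphi(e^{\mathrm ix})|=O(1/(1+K|x|))$.

Let $\varphi_l(\zeta)=\varphi(e^{2\pi\mathrm il/K}\zeta)$ for $l=1,\dots,K$. At each point of the unit circle, at most one $\varphi_l$ has nonzero real part. Summing the preceding estimate gives $\sum_l|\varphi_l|\le\Lambda$ on the circle, for some $1\le\Lambda=O(\log(2K))$.

Index the entries of $t$ by $l$. For real $|\sigma|\le1/20$ and real $|\lambda|\le1/(20\Lambda)$, set
$$t_l(\zeta)=\sigma+\mathrm i\lambda\varphi_l(\zeta).$$
On the unit circle, $\|h_{\operatorname{Re}t(\zeta)}\|_\infty\le|\sigma|+|\lambda|\Lambda\le1/10$. At most one entry is nonreal there, and its imaginary part has modulus at most $1/20$. Eq. (A.4) gives $|G(t(\zeta))|\le\Gamma$ on the circle. The maximum principle at $\zeta=0$ yields $|F(\sigma+\mathrm i\lambda/(2K))|\le\Gamma$. Hence
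$$|F(\xi)|\le\Gamma\qquad\text{whenever }|\operatorname{Re}\xi|\le\frac1{20}\ \text{ and }\ |\operatorname{Im}\xi|\le\frac1{40K\Lambda}.\tag{A.5}$$

**Step 4: Smallness propagates to $\kappa$.** We use a case of the two-constants theorem (Ransford, 1995, Section 4.3). There is an absolute $\theta_0\in(0,1)$ such that any polynomial bounded by $1$ on $\{|\xi|\le2\}$, and by $\delta'\le1$ on $[-1,0]$, is bounded by $(\delta')^{\theta_0}$ on $[0,1]$. One may take $\theta_0$ to be the infimum over $(0,1]$ of the harmonic measure of the slit $[-1,0]$ in that disc.

Let $\Delta=\min\{\sqrt\eta,\,1/(80K\Lambda)\}$ and $J=\lceil\kappa/\Delta\rceil$. By Eq. (A.3), $|F/\Gamma|\le\delta$ on $[-\Delta,0]$. For $0\le j<J$, the disc of radius $2\Delta$ around $j\Delta$ lies in the rectangle of Eq. (A.5). Applying the two-constants bound on these discs in turn gives
$$|F(\kappa)|\le\Gamma\,\delta^{\theta_0^J}.$$
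Finally, $J\le1+\eta^{-1/2}+2K\Lambda$ and $K\le n^2$. Thus $\theta_0^J/2\ge n^{-C_\eta n^2}$ for a suitable $C_\eta$. □

## B Proofs Related to Section 4

### B.1 Proofs Related to Section 4.1

**Construction.** As in Feldman (2016), we attach separate data to exponentially many nearly orthogonal directions. Let $D=\lfloor(d-1)/2\rfloor$, $\tau=1/2000$ and $\rho=\tau^4/8$.

Choose a maximal subset of $\{\pm1\}^D$ with pairwise inner products at most $\tau^2D/2$. By Hoeffding's inequality it has at least $e^{\rho D}$ members. Delete the all-ones vector if it is present, and call the result $\mathcal C$. For large $d$, $|\mathcal C|\ge e^{\rho D}/2$. The functions
$$\chi_c(s)=\prod_{k:\,c_k=-1}s_k\qquad(c\in\mathcal C)$$
are distinct nontrivial characters of $\{\pm1\}^D$.

Write a decision as $z=(x,x',\zeta)\in\mathbb R^D\times\mathbb R^D\times\mathbb R$. When $d$ is even, the remaining coordinate enters only through $\|z\|^2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\tau]$ and $1$ on $[2\tau,\infty)$. Define
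$$T_c(z)=\frac1D\sum_kc_k\sin(2\sqrt D\,x_k)\sin(2\sqrt D\,x'_k),\qquad P_s(z)=\zeta\sum_{c\in\mathcal C}\chi_c(s)\,\psi(T_c(z)).$$

Each partial derivative of $T_c$ has modulus at most $2/\sqrt D$. Its Hessian consists of $2\times2$ blocks with entries of modulus at most $4$. Hence $\|\nabla T_c\|\le3$ and $\|\nabla^2T_c\|\le8$.

If $N$ codewords satisfy $T_c(z)\ge\tau$, Cauchy–Schwarz applied to their sum gives
$$(N\tau D)^2\le D\,\big(ND+N^2\tau^2D/2\big),\qquad\text{so}\qquad N\le2/\tau^2.$$
Thus the gradient and Hessian of $P_s$ are bounded on the unit ball by an absolute constant. Fix an absolute $\delta_0\in(0,1]$ for which the gradient and Hessian of $3\delta_0P_s$ have norm at most one. Since $P_s(0)=0$, we also have $|3\delta_0P_s|\le1$.

The outcome set consists of three copies of $\{\pm1\}^D$, with elements written $a$, $b$ and $s$. The costs are
$$f(a,z)=\|z\|^2-\frac{3\langle a,x\rangle}{\sqrt D},\qquad f(b,z)=\|z\|^2-\frac{3\langle b,x'\rangle}{\sqrt D},\qquad f(s,z)=\|z\|^2-3\delta_0P_s(z).$$
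This problem is regular and has $3\cdot2^D\le2^d$ outcomes.

Given $(u,v,c)$, let $q_\pm$ choose each copy with probability $1/3$. Within the chosen copy it draws $a\sim\mu_u$, or $b\sim\mu_v$, or $s$ with density $1\pm\chi_c(s)$ relative to the uniform law. Under $p=(q_++q_-)/2$, the outcome $s$ is uniform within its copy.

*Proof of Theorem 4.1.*

**Step 1: No decision is good for both truths.** Let $z_0=(u,v,0)/(2\sqrt D)$. Orthogonality of characters gives
$$\mathcal E_{q_\pm}(z)=\|z-z_0\|^2-\|z_0\|^2\mp\delta_0\,\zeta\,\psi(T_c(z)).$$
Call $(u,v)$ *good* if $T_c(z_0)\ge2\tau$. In that case, change the $\zeta$-coordinate of $z_0$ to $\pm\delta_0/2$. The resulting point is feasible, and its cost under $q_\pm$ is $-\|z_0\|^2-\delta_0^2/4$. On the other hand, $\mathcal E_{q_+}(z)+\mathcal E_{q_-}(z)\ge-2\|z_0\|^2$ for all $z$. The regret claim therefore holds for good pairs, with $\varepsilon_0=\delta_0^2/4$.

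Under $\Pi_c$, the quantity $T_c(z_0)$ is an average of $D$ independent variables in $[-1,1]$, each with mean $\kappa(\sin1-\cos1)^2>4\tau$. By Hoeffding's inequality, $(u,v)$ is good with probability at least $1-e^{-2\tau^2D}\ge1/2$ for large $d$.

**Step 2: Some codeword has little influence under $\nu_0$.** Fix a normalized proper loss, with $V$, $\Phi$ and $n=M+1$ as in Eq. (1). For $r+r'+r''=n$, let $\mathbf a,\mathbf b,\mathbf s$ denote tuples of $r,r',r''$ outcomes from the three copies. With $\mathbf s$ uniform, define
$$g^\pm_{c,r,r'}(\mathbf a,\mathbf b)=\mathbb E_{\mathbf s}\Big[\Phi(\mathbf a,\mathbf b,\mathbf s)\Big(\prod_{j=1}^{r''}\big(1\pm\chi_c(s_j)\big)-1\Big)\Big].$$
This is a difference of two averages of $\Phi$. By Lemma 3.1, it is $\Gamma$-factorable with $\Gamma=2\cdot36^n$.

For a fixed sign, the functions $\prod_j(1\pm\chi_c(s_j))-1$ are orthogonal as $c$ varies, because their expansions involve disjoint sets of characters. Each has squared norm at most $2^n$. Bessel's inequality gives, at every $(\mathbf a,\mathbf b)$,
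$$\sum_{c\in\mathcal C}g^\pm_{c,r,r'}(\mathbf a,\mathbf b)^2\le2^n\,36^{2n}.$$
Integrate against $\nu_0$, and sum over both signs and all $(r,r')$. It follows that a single $c\in\mathcal C$ satisfies
$$\mathbb E_{\nu_0}\big(g^\pm_{c,r,r'}\big)^2\le\frac{2(n+1)^2\,2^n\,36^{2n}}{|\mathcal C|}\le e^{O(n)-\rho D}\tag{B.1}$$
for both signs and all $(r,r')$. Fix this $c$.

**Step 3: Its influence remains small under $\nu_c$.** Conditioning on how many of the $n$ samples fall in each copy gives
$$\mathbb E_{(u,v)\sim\Pi_c}\big[V(q_\pm)-V(p)\big]=\sum_{r+r'+r''=n}\binom n{r,r',r''}3^{-n}\,\mathbb E_{\nu_c}g^\pm_{c,r,r'}.$$
Apply Theorem 3.2 with $\eta=\rho/2$, and use Eq. (B.1). We obtain
$$\mathbb E_{\Pi_c}\big[V(q_+)+V(q_-)-2V(p)\big]\le e^{O(n)-\theta\rho D/2},\qquad\theta=n^{-O(n^2)}.$$

The integrand is nonnegative by convexity, and good pairs have probability at least $1/2$. At some good pair, the integrand is therefore at most twice the right-hand side. By Eq. (2) and properness, this bounds both excess risks. Since $n\le2M$ and $D\ge d/4$, the bound is at most $\omega(M,d)$ for a suitable absolute $C$. □

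*Proof of Corollary 4.2.* (a) Suppose $M<c_0\sqrt{\log d/\log\log d}$. For small $c_0$ and large $d$, we have $(2M)^{CM^2}\le\sqrt d$ and hence $\omega(M,d)\le e^{-d^{1/3}}$. Theorem 4.1 then contradicts the guarantee.

(b) Take the disjoint union of the outcome sets over $d\ge d_0$. Extend each $d$-dimensional cost to $\ell_2$ by adding $\sum_{k>d}z_k^2$. The regularity bounds and the regret separation are unchanged. A normalized proper loss restricts to one on each finite outcome set, and $\omega(M,d)\to0$ as $d\to\infty$. □

### B.2 Proofs Related to Section 4.2

*Proof of Proposition 4.3.* Part (a) follows from the definitions.

For (b), the excess risk equals $\mathrm{Regret}_q(\hat z_p)-\mathrm{Regret}_q(\hat z_q)$. We bound the second term by the stability argument of Shalev-Shwartz et al. (2009). Replacing one sample changes the empirical gradient by at most $10/M$. By strong convexity, the minimizer moves by at most $10/M$, so each cost changes by at most $50/M$. By exchangeability, the expected population cost of $\hat z_q$ exceeds its expected empirical cost by at most $50/M$. The expected empirical cost is at most $\min\mathcal E_q$, which proves (b).

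For (c), let $\mathcal N$ be an $(\varepsilon/40)$-net of the ball with $|\mathcal N|\le(1+80/\varepsilon)^d$, and set
$$\ell(\hat y_1,\hat y_2;y)=\frac12+\frac1{128|\mathcal N|}\sum_{z\in\mathcal N}\big(f(\hat y_1,z)-f(y,z)\big)\big(f(\hat y_2,z)-f(y,z)\big).$$
This loss takes values in $[0,1]$, and its excess risk is $(128|\mathcal N|)^{-1}\sum_{z\in\mathcal N}(\mathcal E_p(z)-\mathcal E_q(z))^2$. If $\mathrm{Regret}_q(z_p)\ge\varepsilon$, then $|\mathcal E_p-\mathcal E_q|\ge\varepsilon/2$ at some point of the ball. The difference is $10$-Lipschitz, so its modulus is at least $\varepsilon/4$ at some point of $\mathcal N$. □

*Proof of Corollary 4.4.* The combined loss is normalized. If it is proper, Theorem 4.1 gives $p$ and $q$ with excess risk at most $\omega(M,d)$ and $\mathrm{Regret}_q(\hat z_p)\ge\varepsilon_0$. By Proposition 4.3(b) and properness of $\ell_0$, the same excess risk is at least $\lambda\varepsilon_0/16$. □

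### B.3 Proofs Related to Section 4.3

**Construction.** Let $D=m/2$ and $k=\lfloor D/10^6\rfloor$. Draw $A\in\mathbb F_2^{D\times k}$ and $t\in\mathbb F_2^D$ uniformly and independently. The vectors $c^l=(-1)^{Al+t}$, for $l\in\mathbb F_2^k$, are uniform and pairwise independent. Call this indexed family $\mathcal C$, and let
$$\mathcal Z_{\mathcal C}=\{(x,x')\in\{\pm1\}^{2D}:\ x\circ x'\in\mathcal C\}.$$
This set is defined by parity constraints. The outcomes are the vectors $(a,0)$ and $(0,b)$ with $a,b\in\{\pm1\}^D$, so all costs lie in $[-1,1]$.

Write $H_{\mathcal C}(q)=-\min_z\mathcal E_q(z)$. Let $q_{u,v}$ draw $(a,0)$ with $a\sim\mu_u$, or $(0,b)$ with $b\sim\mu_v$, each with probability $1/2$. Then
$$H_{\mathcal C}(q_{u,v})=\max_l\frac1{2D}\sum_{j=1}^D|u_j+c^l_jv_j|.\tag{B.2}$$

*Proof of Theorem 4.5.* A loss may ignore samples, so it suffices to treat $M=\lfloor c_1\sqrt{\log m/\log\log m}\rfloor$. Let $n=M+1$.

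**Step 1: A counterexample gives a convex approximation.** Suppose that for every $\mathcal C$, some proper loss, model $p$ and decision $z$ violate the first claim. Put
$$V_{\mathcal C}(q)=\mathrm{Excess}_q(p)-\mathcal E_q(z).$$
This function is convex, has the form (1) with a symmetric kernel $\Phi_{\mathcal C}$, and satisfies $|V_{\mathcal C}-H_{\mathcal C}|\le1/3000$. In particular $|V_{\mathcal C}|\le2$, so Lemma 3.1 bounds the pair sections of $\Phi_{\mathcal C}$ by $2\cdot36^n$.

**Step 2: The approximation separates two experiments.** In experiment 0, draw $\mathcal C$ and an independent $(u,v)\sim\Pi_0$. In experiment 1, draw $\mathcal C$, a uniform index $l$, and $(u,v)\sim\Pi_{c^l}$. In both, evaluate functions at $q_{u,v}$.

For independent uniform scalars $u,v\in[-1,1]$, we have $\mathbb E|u+v|=2/3$ and $\mathbb E[uv|u+v|]=2/15$. Choosing the planted index in Eq. (B.2) gives
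$$\mathbb E_1H_{\mathcal C}\ge\frac13+\frac\kappa{15}=\frac13+\frac1{600}.$$
Hoeffding's maximal inequality gives
$$\mathbb E_0H_{\mathcal C}\le\frac13+\sqrt{\frac{k\log2}{2D}}\le\frac13+\frac1{1200}.$$
Consequently,
$$\mathbb E_1V_{\mathcal C}-\mathbb E_0V_{\mathcal C}\ge\frac1{1200}-\frac2{3000}=\frac1{6000}.\tag{B.3}$$

**Step 3: Continuation rules out the separation.** For a tuple $S$ of $n$ outcomes, define
$$g_{l,c}(S)=\mathbb E[\Phi_{\mathcal C}(S)\mid c^l=c]-\mathbb E\,\Phi_{\mathcal C}(S).$$
For fixed numbers $r$ and $r'=n-r$ of outcomes of the two kinds, this function is $(4\cdot36^n)$-factorable.

By pairwise independence, the spaces of centered functions of the different $c^l$ are mutually orthogonal. Bessel's inequality gives $\sum_l\mathbb E_c\,g_{l,c}(S)^2\le4\cdot36^{2n}$ for each $S$, where $c$ is uniform.

The average of $\nu_c$ over uniform $c$ is $\nu_0$. The left side of Eq. (B.3) is therefore the average of $\mathbb E_{\nu_c}g_{l,c}$ over uniform $l,c$ and over $r\sim\mathrm{Binomial}(n,1/2)$. Apply Theorem 3.2 with $\eta=10^{-7}$, followed by Jensen's inequality. This gives
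$$\mathbb E_1V_{\mathcal C}-\mathbb E_0V_{\mathcal C}\le4\cdot36^n\big(e^{\eta D}\cdot4\cdot36^{2n}\cdot2^{-k}\big)^\theta\le e^{O(n)-\eta\theta D}.$$
For small $c_1$ and large $m$, we have $\theta\ge D^{-1/2}$. The right-hand side then tends to zero, contradicting Eq. (B.3). Hence some $\mathcal Z_{\mathcal C}$ satisfies the first claim.

**Step 4: The sampled decision cost tracks regret.** Let $\bar y$ be the mean of $M$ samples from $q$. Since $\|y\|^2=D$ and $\|z\|^2=2D$,
$$\mathrm{Regret}_q(\hat z_q)\le\frac{\sqrt{2D}}D\,\mathbb E\|\bar y-\mathbb E_qy\|\le\sqrt{2/M}.$$
The excess risk of $f(y,\hat z_p)$ equals $\mathrm{Regret}_q(\hat z_p)-\mathrm{Regret}_q(\hat z_q)$, which proves the second claim. □
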